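# Generalization of Model Reuse via Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data stream drifts, a new model can be trained by regularizing it towards a combination of earlier models. The main theorem of Zhao, Cai and Zhou (2018) bounds the generalization gap of this procedure through the risk $R_p$ of the reused combination. It is stated both as a rate and as an explicit inequality. We give a short, self-contained analysis in which Bousquet's inequality and localization are replaced by random deletion of sample points.

We prove the rate in full. We prove the explicit inequality, with its constants, whenever $mR_p\ge 9M\log(1/\delta)$, where $m$ is the sample size and $M$ bounds the loss. In all other cases we prove it with an added term of order $1/m$. Some correction is unavoidable: a counterexample shows that the explicit inequality is false as printed.

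## 1 Introduction

Data collected over time rarely keep the same distribution, and just after a change few relevant examples are available. Earlier models may compensate for this shortage. The Condor algorithm of Zhao, Cai and Zhou [2018] exploits them in its `ModelUpdate` step. The main theorem of that paper (Theorem 1 there) says that the generalization gap of this step is $O(1/\sqrt m)$, and improves to $O(1/m)$ as the risk of the reused model tends to zero.

The existing proof confines the learned model to a small hypothesis set and applies Bousquet's form of Talagrand's concentration inequality to that set. This imports a deep result. It also leaves a gap, because the set depends on the sample while the inequality requires a fixed set. The usual repair, by further concentration and localization arguments, would make the proof longer.

In this paper, we dispense with both the hypothesis set and Bousquet's inequality. The proof has two components. A *thinning* lemma bounds an exponential moment by an ordinary expectation over a randomly thinned sample. A *linearization* lemma bounds that expectation. Both are proved here from first principles, and Markov's inequality is the only tail bound we use.

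Section 2 reviews earlier work. Section 3 describes the setting and the approach. Section 4 gives the results and the counterexample, and Section 5 concludes. The complete proof of the main theorem occupies Appendices A and B.

## 2 Related Work

**Model Reuse** by biased regularization was analyzed for least squares by Kuzborskij and Orabona [2013]. Kuzborskij and Orabona [2017] treated smooth losses, using the inequality of Bousquet [2002]. Zhao, Cai and Zhou [2018] adapted that argument to Lipschitz losses. These last two papers are the closest to ours, and we keep their first step, which compares the learned model with the reused one. All our references to Zhao et al. concern the arXiv text, and we make no claim about the wording of its 2020 journal version. Aghbalou and Staerman [2023] give stability bounds, but require a convex differentiable loss. Foster et al. [2019] study sample-dependent hypothesis sets in general.

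**Shifted Processes**, which weight the true and empirical risks differently, are an established alternative to localization [Wegkamp, 2003; Lecué and Mitchell, 2012; Liang et al., 2015]. Kanade et al. [2022] derive exponential tails for offset processes from an exponential Efron–Stein inequality. The idea of obtaining concentration by comparing two sampling rates appears in Alon et al. [2024], who prove an upper-tail bound for monotone Lipschitz functions by the entropy method. Our Lemma 1 is a lower-tail relative of their result. Its proof runs the textbook Chernoff computation one sample point at a time.

**Rademacher Analysis** supplies the ideas in Lemma 2, for which we claim no novelty. They are symmetrization, contraction [Ledoux and Talagrand, 1991; Meir and Zhang, 2003], and smoothness of the conjugate of a strongly convex function [Kakade et al., 2012]. We merge the first two into one step and check the third directly.

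## 3 Proposed Approach

We first fix the setting and recall the statement to be proved, and then describe the basic idea.

### 3.1 Model Update by Biased Regularization

Let $(\mathbf x_i,y_i)$, $i=1,\dots,m$, be i.i.d., with $\mathbf x_i\in\mathbb R^n$ and $\|\mathbf x_i\|_\star\le B$. Here $\|\cdot\|_\star$ is the dual of an arbitrary norm $\|\cdot\|$. The loss $\ell$ takes values in $[0,M]$ and is $L$-Lipschitz in the prediction. It need not be convex. The regularizer $\Omega:\mathbb R^n\to\mathbb R_+$ is $\lambda$-strongly convex, so that

$$
\Omega\Big(\frac{\mathbf w+\mathbf w'}2\Big)\le\frac{\Omega(\mathbf w)+\Omega(\mathbf w')}2-\frac\lambda8\|\mathbf w-\mathbf w'\|^2. \tag{1}
$$

The reused model is $h_p(\mathbf x)=\langle\boldsymbol\beta,\mathbf h_p(\mathbf x)\rangle$, where $\mathbf h_p(\mathbf x)$ lists the predictions of the earlier models. Put

$$
f_i(\mathbf w)=\ell\big(\langle\mathbf w,\mathbf x_i\rangle+h_p(\mathbf x_i),y_i\big),\qquad R=\mathbb Ef_1,\qquad \hat R=\frac1m\sum_{i=1}^m f_i,\qquad R_p=R(\mathbf 0).
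$$

For $\mu>0$, `ModelUpdate` returns a minimizer $\hat{\mathbf w}$ of $\hat R+\mu\Omega$. Its generalization gap is

$$
\Delta=R(\hat{\mathbf w})-\hat R(\hat{\mathbf w}).
$$

We make explicit two conventions used in the proof of Zhao et al. (their Appendix B.3). First, $\Omega(\mathbf 0)=0$. Second, $h_p$ is fixed before the sample is drawn, so that $\mathbb E\hat R(\mathbf 0)=R_p$.

Their Theorem 1 further assumes $\Omega(\boldsymbol\beta)\le\rho=O(1/m)$ and sets $C=\sup_{\mathbf x}\|\mathbf h_p(\mathbf x)\|_\star$. It asserts that, with probability at least $1-\delta$,

$$
\Delta\le4L\sqrt{\frac{\epsilon_1}m}+3\sqrt{\frac{\epsilon_2\log(1/\delta)}m}+\frac{3M\log(1/\delta)}{4m}, \tag{2}
$$

where $\epsilon_1=\frac{B^2R_p}{\lambda\mu}+\frac{C^2\rho}\lambda$ and $\epsilon_2=\frac{MR_p}4+4LM\sqrt{\epsilon_1/m}$. It also asserts the rate

$$
\Delta=O\bigg(\frac1{\sqrt m}\Big(\sqrt{R_p}+\sqrt{\tfrac{R_p}{\lambda\mu}}+\sqrt[4]{\tfrac{R_p}{\lambda\mu m}}\Big)+\frac1m\Big(\sqrt{\tfrac1\lambda}+\sqrt[4]{\tfrac1\lambda}\Big)\bigg), \tag{3}
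$$

in which $\delta,L,B,C,M$ are treated as constants.

### 3.2 Concentration by Thinning

The only property of the algorithm we use is that $\hat{\mathbf w}$ does at least as well as $\mathbf 0$:

$$
\hat R(\hat{\mathbf w})+\mu\Omega(\hat{\mathbf w})\le\hat R(\mathbf 0). \tag{4}
$$

We add a multiple of (4) to the gap, as one does with a Lagrange multiplier, and take a supremum over all of $\mathbb R^n$. Two steps control the result.

1. **Thinning.** Convexity gives $e^{-U}\le1-\theta U$ for $U\in[0,b]$, where $\theta=(1-e^{-b})/b$. We read $\theta$ as the probability of keeping a sample point. This bounds the log-exponential moment of the supremum by its mean on the thinned sample.
2. **Linearization.** We replace the centered losses, one at a time, by linear functions with random signs. Strong convexity bounds the contribution of each.

## 4 Theoretical Analysis

For $\delta\in(0,1)$, we write

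$$
\kappa=\frac{L^2B^2}{\lambda\mu m},\qquad u=\frac{M\log(1/\delta)}m.
$$

### 4.1 Generalization Analysis

**Theorem 1.** *In the setting of Section 3.1, with no condition on the size of $\boldsymbol\beta$, the following hold.*

*(a) The positive part of the gap satisfies $\mathbb E\Delta_+\le\sqrt{8\kappa R_p}+\sqrt{MR_p/m}$.*

*(b) With probability at least $1-\delta$,*

$$
\Delta\le\sqrt{8\kappa R_p}+\sqrt{2u(R_p+3\kappa)}+u. \tag{5}
$$

The proof is in Appendix B. The statements of Zhao et al. follow by arithmetic.

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$.*

*(i) The rate (3) holds with only its first two terms, and with a constant depending only on $\delta,L,B,M$.*

*(ii) If $mR_p\ge9M\log(1/\delta)$, then (2) holds as printed. In fact,*

$$
\Delta\le4\sqrt{\kappa R_p}+\tfrac32\sqrt{uR_p}+\tfrac34u. \tag{6}
$$

*(iii) For every $R_p$, inequalities (2) and (6) hold after adding to their right sides the term*

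$$
\sqrt{6\kappa u}+\frac u4=\frac1m\bigg(LB\sqrt{\frac{6M\log(1/\delta)}{\lambda\mu}}+\frac{M\log(1/\delta)}4\bigg).
$$

*Proof.* Part (a) and Markov's inequality give

$$
\Delta\le\frac1{\delta\sqrt m}\Big(\sqrt{MR_p}+LB\sqrt{8R_p/(\lambda\mu)}\Big),
$$

which is (i). Inequality (6) implies (2), because $\epsilon_1\ge B^2R_p/(\lambda\mu)$ and $\epsilon_2\ge MR_p/4$. The right side of (5) is at most

$$
\sqrt{8\kappa R_p}+\sqrt{2uR_p}+\tfrac34u+\big(\sqrt{6\kappa u}+\tfrac14u\big),
$$

which gives (iii). If $u\le R_p/9$, the bracket is at most $\sqrt{2/3}\sqrt{\kappa R_p}+\frac1{12}\sqrt{uR_p}$. Since $\sqrt8+\sqrt{2/3}<4$ and $\sqrt2+\frac1{12}<\frac32$, we obtain (ii). ∎

**Remark 1.** With the other parameters fixed, (5) is $O(\sqrt{R_p/m}+1/m)$. The conclusion drawn by Zhao et al. therefore stands: the rate is always $O(1/\sqrt m)$, and it is $O(1/m)$ when $R_p=O(1/m)$.

### 4.2 Necessity of a Correction

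We next show that (2) cannot hold for all parameter values, even with larger constants.

**Proposition 1.** *For every $\delta\in(0,1/2]$ and $m\ge20$, there is an instance satisfying all assumptions of Section 3.1 in which $\Pr[\Delta\ge1/5]>\delta$. For these instances, the right side of (2) tends to $8\sqrt\delta$ as $m\to\infty$.*

*Proof.* Work in Euclidean space with orthonormal basis $\mathbf e_0,\dots,\mathbf e_{2m}$. Take $\ell(t,y)=\min\{|t-y|,1\}$, $\Omega=\frac12\|\cdot\|^2$ and $\mu=1/m^2$. The pool contains only the zero model, and $\boldsymbol\beta=\mathbf 0$.

With probability $2\delta/m$, an example equals $(\mathbf e_0,1)$. Otherwise it equals $(\mathbf e_0+\mathbf e_j,0)$, with $j$ uniform in $\{1,\dots,2m\}$. Thus $L=M=\lambda=1$, $B^2=2$, $C=0$ and $R_p=2\delta/m$. The right side of (2) equals

$$
8\sqrt\delta+3\sqrt{\big(\tfrac\delta{2m}+8\sqrt\delta\big)u}+\tfrac34u,
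$$

which tends to $8\sqrt\delta$.

The sample contains $(\mathbf e_0,1)$ with probability at least $1-e^{-2\delta}>\delta$. Suppose it does, and let $J\subset\{1,\dots,2m\}$ be the set of observed indices, so that $|J|\le m-1$. The vector $\mathbf e_0-\sum_{j\in J}\mathbf e_j$ fits the sample exactly and has objective value at most $1/(2m)$. Hence $\hat R(\hat{\mathbf w})\le1/(2m)$. In particular, the loss on $(\mathbf e_0,1)$ is at most $1/2$, so $\hat w_0\ge1/2$.

For each unobserved index $j$, optimality forces $\hat w_j=0$, so the loss on $(\mathbf e_0+\mathbf e_j,0)$ is at least $1/2$. At least half of the indices are unobserved. Therefore

$$
\Delta\ge\frac14\Big(1-\frac{2\delta}m\Big)-\frac1{2m}\ge\frac15. \qquad∎
$$

**Remark 2.** For $\delta=10^{-4}$ and $m=10^4$, the right side of (2) is below $0.11$, so (2) fails. Letting $\delta\to0$ rules out every constant multiple of it. The same instances show that a constant in (3) which is uniform in $\mu$ must grow at least like $\delta^{-1/2}$. We do not claim that the threshold $9$ in Corollary 1 is optimal.

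**Remark 3.** The example locates the error in the original proof. That proof treats its sample-dependent hypothesis set as fixed, and concludes that every member has risk at most $R_p$. On the event above, $R(\hat{\mathbf w})\ge1/5$ while $R_p=2\delta/m$.

### 4.3 Multi-Class Model Reuse

For $c$ classes, a matrix $W=[\mathbf w_1,\dots,\mathbf w_c]$ defines scores $h_W(\mathbf x,j)=\langle\mathbf w_j,\mathbf x\rangle+h_p(\mathbf x,j)$. Assume $\|\mathbf x_i\|_2\le B$, and let $\ell:\mathbb R\to[0,M]$ be $L$-Lipschitz. Take $\Omega(W)=\|W\|_F^2$ and

$$
f_i(W)=\ell\Big(h_W(\mathbf x_i,y_i)-\max_{j\ne y_i}h_W(\mathbf x_i,j)\Big).
$$

Define $R,\hat R,R_p$ and $\Delta$ from the $f_i$ as before.

**Theorem 2.** *In this setting, Theorem 1 holds with $\kappa=c^2L^2B^2/(2\mu m)$. So does (6), provided $R_p\ge9u$.*

The proof is in Appendix C.

**Remark 4.** If $\ell(t)\ge\mathbf 1_{t\le0}$, the classification error is at most $R$, so it is bounded too. The complexity term is linear in $c$, whereas Theorem 4 of Zhao et al. has $c^2$. They anticipated such an improvement, pointing among other tools to the vector contraction of Maurer [2016], whose averaging device we borrow.

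## 5 Conclusion

Two elementary lemmas and the comparison (4) suffice for the generalization analysis of model reuse. They give the rate of Zhao, Cai and Zhou in full. They also give the explicit inequality, corrected by a term of order $1/m$ when $R_p$ is very small. Like the original proof, ours takes the reused combination as given. Weights tuned on the same sample would need a separate analysis.

## Appendix A  Technical Lemmas

Unmarked suprema range over $\mathbf w\in\mathbb R^n$. All functions of $\mathbf w$ below are continuous, so these suprema may be taken over $\mathbb Q^n$ and are measurable.

### A.1 Thinning

**Lemma 1.** *Let $(f_i,V_i)$, $i\le m$, be independent pairs, where $f_i:\mathbb R^n\to[0,1]$ is a random continuous function and $V_i\ge0$ is a bounded random variable. Let $F$ be a fixed continuous function that is bounded above. For $b>0$, let $\xi_i$ be Bernoulli variables with mean $\theta=(1-e^{-b})/b$, independent of each other and of the pairs. Then*

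$$
\log\mathbb E\exp\Big(\sup\Big[F-b\sum_if_i\Big]+\sum_iV_i\Big)\le\mathbb E\sup\Big[F-b\sum_i\xi_if_i\Big]+\sum_i\mathbb E\big[e^{V_i}-1\big].
$$

*Proof.* Let $\mathbb E_k$ denote expectation given the first $k$ pairs, and put

$$
Z_k=\mathbb E_k\sup\Big[F-b\sum_{i\le k}f_i-b\sum_{i>k}\xi_if_i\Big].
$$

Let $Z_k^\circ$ be the same quantity with $f_k$ deleted. It depends only on the first $k-1$ pairs. Since $0\le f_k\le1$, the difference $U=Z_k^\circ-Z_k$ lies in $[0,b]$. Averaging over $\xi_k$ gives

$$
Z_{k-1}=(1-\theta)Z_k^\circ+\theta\,\mathbb E_{k-1}Z_k=Z_k^\circ-\theta\,\mathbb E_{k-1}U.
$$

Since $U,V_k\ge0$, we have $e^{V_k-U}\le e^{-U}+(e^{V_k}-1)$. By convexity, $e^{-U}\le1-\theta U$. Using $1+x\le e^x$, we get

$$
\mathbb E_{k-1}e^{Z_k+V_k}\le e^{Z_k^\circ}\big(1-\theta\,\mathbb E_{k-1}U+\mathbb E[e^{V_k}-1]\big)\le\exp\big(Z_{k-1}+\mathbb E[e^{V_k}-1]\big).
$$

Multiply by $e^{V_1+\dots+V_{k-1}}$, take expectations, and chain these inequalities for $k=m,\dots,1$. ∎

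### A.2 Linearization

**Lemma 2.** *Let $(X_i,\mathbf g_i)$, $i\le m$, be independent, uniformly bounded pairs, where $X_i$ is a random continuous function on $\mathbb R^n$ and $\mathbf g_i$ is a random vector. Suppose that for all $\mathbf w,\mathbf w'$,*

$$
|X_i(\mathbf w)-X_i(\mathbf w')|\le\mathbb E\big[\,|\langle\mathbf g_i,\mathbf w-\mathbf w'\rangle|\;\big|\;X_i\big]. \tag{7}
$$

*Then, for every $\gamma>0$,*

$$
\mathbb E\sup\Big[\sum_i(\mathbb EX_i-X_i)-\gamma\Omega\Big]\le\frac2{\gamma\lambda}\sum_i\mathbb E\|\mathbf g_i\|_\star^2.
$$

For Theorem 1, condition (7) holds pointwise, without the conditional expectation. The averaged form is needed only for Theorem 2.

*Proof.* By monotone convergence, we may restrict the supremum to a finite set. Let $\sigma,\sigma_1,\dots,\sigma_m$ be uniform random signs, independent of each other and of everything else.

Consider one pair $(X,\mathbf g)$, a fixed function $F$, and a copy $X'$ of $X$ independent of the pair. Let $\mathbf w$ maximize $F+\mathbb EX-X$ and let $\mathbf w'$ maximize $F+\mathbb EX-X'$, breaking ties in a fixed order. Then $\mathbf w'$ has the law of $\mathbf w$ and is independent of $X$. So the mean of $(\mathbb EX)(\mathbf w)$ equals the mean of $X(\mathbf w')$, and

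$$
\begin{aligned}
\mathbb E\max[F+\mathbb EX-X]
&=\mathbb E\Big[\tfrac12F(\mathbf w)+\tfrac12F(\mathbf w')+X(\mathbf w')-X(\mathbf w)\Big]\\
&\le\mathbb E\Big[\tfrac12F(\mathbf w)+\tfrac12F(\mathbf w')+|\langle\mathbf g,\mathbf w-\mathbf w'\rangle|\Big]\\
&\le\mathbb E\max\big[F+2\sigma\langle\mathbf g,\cdot\rangle\big].
\end{aligned}
$$

The last step holds because the preceding integrand is the average of $F+2\langle\mathbf g,\cdot\rangle$ at one of the two points and $F-2\langle\mathbf g,\cdot\rangle$ at the other.

Apply this inequality to each index in turn, conditioning on all other terms. The expectation in the lemma is then at most

$$
\mathbb E\,\Psi\Big(2\sum_i\sigma_i\mathbf g_i\Big),\qquad\text{where }\Psi(\mathbf v)=\sup_{\mathbf w\in\mathbb R^n}\big[\langle\mathbf v,\mathbf w\rangle-\gamma\Omega(\mathbf w)\big].
$$

For arbitrary $\mathbf v,\mathbf g,\mathbf w,\mathbf w'$, inequality (1) gives

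$$
\begin{aligned}
&\tfrac12\big[\langle\mathbf v+2\mathbf g,\mathbf w\rangle-\gamma\Omega(\mathbf w)\big]+\tfrac12\big[\langle\mathbf v-2\mathbf g,\mathbf w'\rangle-\gamma\Omega(\mathbf w')\big]\\
&\qquad\le\Psi(\mathbf v)+\langle\mathbf g,\mathbf w-\mathbf w'\rangle-\frac{\gamma\lambda}8\|\mathbf w-\mathbf w'\|^2\le\Psi(\mathbf v)+\frac{2\|\mathbf g\|_\star^2}{\gamma\lambda}.
\end{aligned}
$$

Hence $\mathbb E_\sigma\Psi(\mathbf v+2\sigma\mathbf g)\le\Psi(\mathbf v)+2\|\mathbf g\|_\star^2/(\gamma\lambda)$. Use this to remove the $m$ signs one at a time, and note that $\Psi(\mathbf 0)=0$. ∎

## Appendix B  Proof of Theorem 1

The case $M=0$ is trivial. Dividing $\ell$ and $\mu$ by $M$ leaves $\hat{\mathbf w}$ unchanged and divides $\Delta,R_p,\kappa,u$ by $M$. We may therefore assume $M=1$.

### B.1 Bound in Expectation

For $s>0$, let $Y=\sup[R-\hat R-s\mu\Omega]$. Lemma 2, with $X_i=f_i$, $\mathbf g_i=L\mathbf x_i$ and $\gamma=ms\mu$, gives $\mathbb EY\le2\kappa/s$.

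By (4), $\Delta\le Y+s\hat R(\mathbf 0)$. Taking $\mathbf w=\mathbf 0$ shows that $Y\ge R_p-\hat R(\mathbf 0)$. Therefore

$$
\Delta_+\le Y+|R_p-\hat R(\mathbf 0)|+s\hat R(\mathbf 0).
$$

Since $\hat R(\mathbf 0)$ has mean $R_p$ and variance at most $R_p/m$,

$$
\mathbb E\Delta_+\le2\kappa/s+\sqrt{R_p/m}+sR_p.
$$

The infimum over $s$ proves (a).

### B.2 Bound with High Probability

Take $b>0$, put $a=1-e^{-b}$, and let $\tau\ge b-a$. Note that $b-a>0$. By (4),

$$
(b-a)\hat R(\hat{\mathbf w})+\tau\mu\Omega(\hat{\mathbf w})\le\tau\hat R(\mathbf 0),
$$

and hence

$$
ma\Delta\le\sup\Big[maR-m\tau\mu\Omega-b\sum_if_i\Big]+\sum_i\tau f_i(\mathbf 0).
$$

Apply Lemma 1 with $F=maR-m\tau\mu\Omega$ and $V_i=\tau f_i(\mathbf 0)$. By convexity, $\mathbb E[e^{V_i}-1]\le(e^\tau-1)R_p$.

The thinned losses $X_i=b\xi_if_i$ have mean $b\theta R=aR$. So the thinned supremum is exactly the one in Lemma 2, with $\gamma=m\tau\mu$ and $\mathbf g_i=b\xi_iL\mathbf x_i$. Since $\mathbb E\|\mathbf g_i\|_\star^2\le abL^2B^2$, the two lemmas give

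$$
\frac1m\log\mathbb Ee^{ma\Delta}\le(e^\tau-1)R_p+\frac{2ab\kappa}\tau.
$$

By Markov's inequality, with probability at least $1-\delta$,

$$
\Delta\le\frac{(e^\tau-1)R_p+u}a+\frac{2b\kappa}\tau. \tag{8}
$$

It remains to choose the parameters. For $q,s>0$, set

$$
b=\log(1+q),\qquad a=\frac q{1+q},\qquad\tau=\log\big(1+a(s+q/2)\big).
$$

Then $e^{b-a}\le(1+q)(1-a+a^2/2)=1+aq/2$. This yields the required condition $b-a\le\tau$, and also $b\le a(1+q/2)$. Using $b\le q$ and the inequality $1/\log(1+x)\le1/x+1/2$ for $x>0$, we get

$$
\frac b\tau\le\frac{1+q/2}{s+q/2}+\frac q2\le\frac1s+\frac{3q}4.
$$

The last step holds because $(\frac1s+\frac q4)(s+\frac q2)\ge1+\frac q4(s+\frac1s)\ge1+\frac q2$. Thus (8) implies

$$
\Delta\le\Big(sR_p+\frac{2\kappa}s\Big)+\Big(\frac q2(R_p+3\kappa)+\frac uq\Big)+u.
$$

The deterministic choices $s=\sqrt{2\kappa/R_p}$ and $q=\sqrt{2u/(R_p+3\kappa)}$ give (5). If $\kappa R_p=0$, take a minimizing sequence of pairs $(s,q)$ and use right-continuity of the distribution function of $\Delta$. This proves (b). ∎

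## Appendix C  Proof of Theorem 2

Let $J_i$ be uniform on $\{1,\dots,c\}$ and independent of everything else. Put $G_i=cL\,\mathbf x_i\mathbf e_{J_i}^{\mathrm T}$, so that $\|G_i\|_F\le cLB$. A margin changes by at most the sum of the absolute changes of the $c$ scores. Hence

$$
|f_i(W)-f_i(W')|\le L\sum_{j=1}^c|\langle\mathbf w_j-\mathbf w_j',\mathbf x_i\rangle|=\mathbb E_{J_i}|\langle G_i,W-W'\rangle|.
$$

So (7) holds for the pairs $(f_i,G_i)$ and $(b\xi_if_i,b\xi_iG_i)$. The regularizer $\|\cdot\|_F^2$ satisfies (1) with $\lambda=2$. Appendix B now applies with $G_i$ in place of $L\mathbf x_i$, which gives Theorem 1 with $\kappa=c^2L^2B^2/(2\mu m)$. Inequality (6) follows as in Corollary 1. ∎
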